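\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Phase Retrieval of Square-Integrable Signals from Arbitrarily Sparse Samples Using Admissible Companions of the Morlet Wavelet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Ning, Wu and Zhang recover signals of bandwidth $B$ from $8B$ magnitudes per unit length, using the Morlet wavelet and one companion. We ask how far other companions can lower this rate, and we show that there is no lower limit. For every $\beta>0$ we construct four admissible Schwartz wavelets whose transform magnitudes, at one scale and at the points $\beta(n+4^{-n})$, $n\in\N$, determine every $f\in L^2(\R)$ up to a global phase. No bandlimit is assumed. With a faster decaying perturbation, nine wavelets with Gaussian decay, all arbitrarily close to one Morlet wavelet, have the same property. Two wavelets never suffice on such sets. For real signals and real wavelets the answer is exact: two wavelets suffice, and one fails on every uniformly discrete set.
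\end{abstract}

\end{frontmatter}

\section{Introduction}

The continuous wavelet transform \cite{GM} compares a signal with the translates and dilates of one function of mean zero:
\[
\W_{\varphi}f(b,a)=a^{-1/2}\int_{\R}f(x)\overline{\varphi\Bigl(\frac{x-b}{a}\Bigr)}\,dx,\qquad b\in\R,\ a>0 .
\]
Phase retrieval asks whether the magnitudes of such linear measurements identify $f$ up to a unimodular constant. The survey \cite{GKR} describes its origins and applications.

In 2015, Mallat and Waldspurger \cite{MW} showed that two scales of a Cauchy wavelet determine analytic signals. In 2023, Alaifari, Bartolucci and Wellershoff \cite{ABW1} recovered real bandlimited signals from samples at infinitely many scales, and in 2024 they removed the bandlimit by using three wavelets \cite{ABW2}. For complex signals in $L^2(\R)$, three filters suffice if the magnitudes are known on the whole line, by a theorem of Jaming and Rathmair \cite{JR}. Uniformly discrete samples suffice for the short-time Fourier transform, either with four windows on a lattice \cite{GLR,SZ} or with one window on an irregular set \cite{DGLT}. These sampling sets fill the time--frequency plane.

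Our starting point is the paper of Liu, Ning, Wu and Zhang \cite{LNWZ}. Fix $t_0\in\R\setminus\{0\}$ and $a>0$, put $s_a=\sqrt{2\pi}\,a$, and define
\begin{equation}\label{eq:companion}
h_{a,w}(x)=\pi^{-1/4}a^{-1/2}e^{2\pi iwx/s_a}\bigl(e^{\sqrt{2\pi}\,t_0w}e^{it_0x/a}-e^{-t_0^2/2}\bigr)e^{-x^2/(2a^2)}.
\end{equation}
Then $h_{a,0}$ is the Morlet wavelet at scale $a$, and $h_{a,w}$ with $w\ne0$ is the companion introduced in \cite{LNWZ}. Building on \cite{W1}, that paper proves that the magnitudes for these two wavelets on $(4B)^{-1}\Z$ determine every signal of bandwidth $B$. The total rate is $8B$, four times the Nyquist rate. The same rate occurs in \cite{PYB}, and it agrees with the $(4-o(1))N$ magnitudes that are necessary in $\CC^N$ \cite{HMW}. For real signals the corresponding rate is $4B$ \cite{Th}.

Since the companion is a matter of design, we ask the following question.
\begin{quote}
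\emph{How low can the sampling rate be if a fixed number of companions may be chosen freely? Must it grow with the bandwidth?}
\end{quote}
We prove that the rate can be arbitrarily small, even when the bandwidth is infinite. The samples are taken at one scale, on a small perturbation of $\beta\N$, where the step $\beta$ is as large as we please. Four explicit wavelets then determine every $f\in L^2(\R)$ (Theorem \ref{thm:main}). So do nine wavelets that have Gaussian decay and are arbitrarily close to the Morlet wavelet (Theorem \ref{thm:nine}). Two wavelets cannot do this (Theorem \ref{thm:two-fail}). For real signals, the least number of real wavelets is exactly two (Theorems \ref{thm:real} and \ref{thm:one-fails}). To our knowledge, it was not known before that uniformly discrete translates of finitely many functions can do phase retrieval on $L^2(\R)$ at any density.

The linear counterpart of this phenomenon goes back to Landau \cite{La} and Olevskii \cite{Ol}. Olevskii and Ulanovskii \cite{OU1,OU2} showed that perturbed integer translates of a Schwartz function span $L^2(\R)$ when its Fourier transform has suitable periodic deep zeros. We borrow their use of deep zeros and their induction on derivatives. The difficulty is that taking the squared modulus destroys spectral zeros, and Theorem \ref{thm:one-fails} shows that their theorem has no phaseless version with one real generator. Our contribution is to choose several wavelets whose intensities cancel when they are combined. In the first construction, the sum and the difference of two intensities have deep spectral zeros. In the second there are no deep zeros, and a theta function identity takes their place.

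Section 2 fixes the notation and gathers the tools. Section 3 shows how sparse magnitudes determine magnitudes on the whole line. Section 4 constructs the wavelets and proves the main results. Section 5 contains the lower bounds, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Basic notation and definitions}

$\bullet$ We write $\widehat f(\xi)=\int_\R f(x)e^{-2\pi ix\xi}dx$, $T_bf(x)=f(x-b)$ and $\N=\{1,2,\dots\}$. The distance from $t\in\R$ to $\Z$ is $\|t\|$.

$\bullet$ $PW_B^2$ is the space of $f\in L^2(\R)$ with $\operatorname{supp}\widehat f\subset[-B,B]$, and $\mathcal S(\R)$ is the Schwartz space.

$\bullet$ A wavelet is a nonzero $\varphi\in L^1(\R)\cap L^2(\R)$ with $\widehat\varphi(0)=0$. It is admissible if $\int_\R|\widehat\varphi(\xi)|^2|\xi|^{-1}d\xi<\infty$. As only one scale is used, we abbreviate
\[
\W_\varphi f(b)=\W_\varphi f(b,1)=\langle f,T_b\varphi\rangle=\int_\R\widehat f(\xi)\overline{\widehat\varphi(\xi)}e^{2\pi ib\xi}\,d\xi .
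\]

$\bullet$ The relation $f\sim g$ means that $f=cg$ with $|c|=1$. A family of wavelets \emph{does phase retrieval on a space $X$ from $\Lambda\subset\R$} if $f\sim g$ whenever $f,g\in X$ and $|\W_\varphi f|=|\W_\varphi g|$ on $\Lambda$ for every $\varphi$ in the family.

$\bullet$ A set is $d$-separated if its points are at mutual distance at least $d$. It is uniformly discrete if it is $d$-separated for some $d>0$.

$\bullet$ In Sections 3 and 4, $\beta>0$ is arbitrary and
\begin{equation}\label{eq:Lambda}
\Lambda=\{\beta(n+\varepsilon_n):n\in\N\},\qquad 0<|\varepsilon_n|\le\tfrac14 .
\end{equation}
This set is $\beta/2$-separated. We impose one of the conditions
\begin{align}
&|\varepsilon_n|=O(r^n)\quad\text{for some }0<r<1,\tag{E}\label{E}\\
&|\varepsilon_n|=O(e^{-An^2})\quad\text{for every }A>0.\tag{G}\label{G}
\end{align}
Examples are $\varepsilon_n=4^{-n}$ and $\varepsilon_n=4^{-n^3}$, respectively.

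$\bullet$ $\E$ is the space of $F\in L^2(\R)$ such that $e^{y|\xi|}\widehat F\in L^2(\R)$ for every $y>0$. Each $F\in\E$ is entire, and each of its derivatives is bounded on $\R$. For real $\tau$, the function $F(\cdot-i\tau)$ lies in $\E$ and has Fourier transform $e^{2\pi\tau\xi}\widehat F(\xi)$.

\subsection{Auxiliary results}

We use Jensen's formula in the following form. If $\Psi\not\equiv0$ is holomorphic in an annulus centered at $0$, then
\[
J_\Psi(s)=\int_0^1\log|\Psi(e^{s+2\pi it})|\,dt
\]
is finite, convex and piecewise linear. Its slope increases at $s$ by the number of zeros of $\Psi$ on $|z|=e^s$. The next two lemmas are classical consequences.

\begin{lemma}\label{lem:log}
Let $\Phi$ be bounded, measurable and $1$-periodic, and put $c_n=\int_0^1\Phi(t)e^{2\pi int}dt$. If $c_n=O(r^n)$ as $n\to+\infty$ for some $0<r<1$, and $\int_0^1\log|\Phi|=-\infty$, then $\Phi=0$ almost everywhere.
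\end{lemma}
\begin{proof}
The series $A(z)=\sum_{n\ge1}c_nz^{-n}$ is holomorphic for $|z|>r$. The bounded function $\Phi(t)-A(e^{2\pi it})$ has no negative frequencies, so it is the boundary function of a bounded holomorphic function $H$ in the unit disc. Thus $\Psi=A+H$ is bounded and holomorphic for $(1+r)/2<|z|<1$, with radial limits $\Phi$ almost everywhere. If $\Psi\not\equiv0$, the convex function $J_\Psi$ is bounded below as $s\uparrow0$. Fatou's lemma then gives $\int_0^1\log|\Phi|\ge\limsup_{s\uparrow0}J_\Psi(s)>-\infty$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:geometric}
Let $\omega>0$, and let $\Psi$ be holomorphic on $\CC\setminus\{0\}$ with $\Psi(e^{\omega m})=0$ for all $m\in\N$. Suppose that, for some $c<1/(2\omega)$, we have $|\Psi(z)|\le Ce^{cs^2}$ whenever $|z|=e^s\ge1$. Then $\Psi\equiv0$.
\end{lemma}
\begin{proof}
Otherwise the slope of $J_\Psi$ at $s>0$ is at least $s/\omega-O(1)$. Hence $J_\Psi(s)\ge s^2/(2\omega)-O(s)$ as $s\to\infty$, which contradicts the upper bound.
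\end{proof}

The following lemma recovers a function from its modulus on parallel lines. The periodicity argument is that of \cite{MW,W1}, and case (b) is the three-lines theorem of \cite{W2}. We include the proof for completeness.

\begin{lemma}\label{lem:lines}
Let $F,G\in\E$ and $\tau\in\R\setminus\{0\}$, and suppose that $|F|=|G|$ on $\R$ and on $\R-i\tau$. Then $F\sim G$ in each of the following cases:\\
(a) $\exp(e^{4\pi\tau\xi})\widehat F(\xi)$ and $\exp(e^{4\pi\tau\xi})\widehat G(\xi)$ are integrable;\\
(b) $|F|=|G|$ also on $\R-i\tau'$, where $\tau'/\tau$ is irrational.
\end{lemma}
\begin{proof}
We may assume that $F,G\not\equiv0$. Put $F^*(z)=\overline{F(\bar z)}$. By the identity theorem,
\[
FF^*=GG^*,\qquad F(z)F^*(z+2i\tau)=G(z)G^*(z+2i\tau)\quad(z\in\CC).
\]
So the meromorphic function $Q=G/F=F^*/G^*$ has period $2i\tau$. Choose $x_0\in\R$ with $F(x_0)\ne0$, and let $c=Q(x_0)$. Then $|c|=1$, and $H=G-cF=(Q-c)F$ vanishes on $x_0+2i\tau\Z$. We claim that $H=0$.

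In case (b), $Q$ also has period $2i\tau'$. Hence $H$ vanishes on $x_0+2i(\tau\Z+\tau'\Z)$, which is dense in a line.

In case (a), let $\mu$ be the image of the measure $\widehat H(\xi)e^{2\pi ix_0\xi}d\xi$ under the injective map $\xi\mapsto u=e^{4\pi\tau\xi}$. Then $\int e^u\,d|\mu|<\infty$ and
\[
\int_0^\infty u^k\,d\mu(u)=H(x_0-2ik\tau)=0,\qquad k=0,1,2,\dots
\]
The function $\int e^{\zeta u}d\mu(u)$ is holomorphic for $\operatorname{Re}\zeta<1$, and its Taylor series at $0$ vanishes. It is therefore zero on the imaginary axis. Thus $\mu=0$, and so $H=0$.
\end{proof}

The last two results are needed only for Theorem \ref{thm:one-fails}.

\begin{proposition}[Montgomery--Vaughan \cite{MV}]\label{prop:MV}
If $\Gamma\subset\R$ is $d$-separated, then every finitely supported sequence $(c_\lambda)_{\lambda\in\Gamma}$ satisfies
\[
\Bigl|\int_{-B}^B\Bigl|\sum_\lambda c_\lambda e^{-2\pi i\lambda\xi}\Bigr|^2d\xi-2B\sum_\lambda|c_\lambda|^2\Bigr|\le\frac1d\sum_\lambda|c_\lambda|^2 .
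\]
\end{proposition}

\begin{proposition}[Marcus--Spielman--Srivastava]\label{prop:MSS}
Let $(v_n)$ be a sequence in a Hilbert space with Bessel bound $M$, that is, $\|\sum c_nv_n\|^2\le M\sum|c_n|^2$. If $\|v_n\|^2\le\delta$ for all $n$, then the sequence splits into two parts, each with Bessel bound $(\sqrt{M/2}+\sqrt\delta)^2$.
\end{proposition}

For finite tight frames this is \cite[Corollary 1.5]{MSS}. A finite Bessel sequence can be completed to a tight frame by adding short vectors, and the infinite case follows by a diagonal argument.

\section{Sparse Comb Measurements}

By a comb we mean a convolution with a rapidly decreasing measure on $\beta\Z$. We give two families of combs for which the output magnitudes on $\Lambda$ determine the output magnitudes on $\R$. Replacing $F$ by $F(\beta\,\cdot)$ reduces both proofs to $\beta=1$.

The first family is given by the multipliers
\begin{equation}\label{eq:p}
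p_0(\xi)=\exp\Bigl(-\frac1{|\cos2\pi\xi|}\Bigr),\qquad p_1(\xi)=\operatorname{sgn}(\cos2\pi\xi)\,p_0(\xi),
\end{equation}
both set equal to $0$ where the cosine vanishes. They are smooth, real, even, $1$-periodic and nonzero almost everywhere. Define $P_0$ and $P_1$ by
\[
\widehat{P_jF}(\xi)=p_j(\beta\xi)\widehat F(\xi).
\]
These operators preserve $\E$ and map real functions to real functions.

\begin{theorem}\label{thm:two-combs}
Assume \eqref{E}, and let $F,G\in\E$. If $|P_jF|=|P_jG|$ on $\Lambda$ for $j=0,1$, then $|P_jF|=|P_jG|$ on $\R$ for $j=0,1$.
\end{theorem}
\begin{proof}
Let $\beta=1$ and $I_j=|P_jF|^2-|P_jG|^2$. These functions are integrable and real analytic, and each of their derivatives is bounded. Their Fourier transforms are
\[
\widehat{I_j}(t)=\int_\R p_j(\xi)p_j(\xi-t)R(\xi,t)\,d\xi,
\]
where $R(\xi,t)=\widehat F(\xi)\overline{\widehat F(\xi-t)}-\widehat G(\xi)\overline{\widehat G(\xi-t)}$. Since $|t|\le|\xi|+|\xi-t|$, the Cauchy--Schwarz inequality gives $\int|R(\xi,t)|\,d\xi\le Ce^{-|t|}$.

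We first estimate the kernel of $I_0-I_1$, namely
\[
K(\xi,t)=p_0(\xi)p_0(\xi-t)-p_1(\xi)p_1(\xi-t).
\]
It vanishes unless $\cos2\pi\xi$ and $\cos2\pi(\xi-t)$ have opposite signs. In that case
\[
|\cos2\pi\xi|\le|\cos2\pi\xi-\cos2\pi(\xi-t)|\le2\pi\|t\| .
\]
Hence $|K(\xi,t)|\le2\exp(-1/(2\pi\|t\|))$, uniformly in $\xi$. A shift by $\frac12$ preserves $p_0$ and changes the sign of $p_1$, so the kernel of $I_0+I_1$ is $K(\xi,t-\frac12)$. Therefore
\begin{equation}\label{eq:deep}
|\widehat U(t)|\le Ce^{-|t|}\exp\Bigl(-\frac1{2\pi\|t-t_*\|}\Bigr)
\end{equation}
holds both for $(U,t_*)=(I_0-I_1,0)$ and for $(U,t_*)=(I_0+I_1,\frac12)$. In both cases $U=0$ on $\Lambda$.

We now show that $U=0$, by a one-sided version of the argument in \cite[Section 3]{OU2}. For $k\ge0$ put
\[
\Phi_k(t)=\sum_{l\in\Z}\bigl(2\pi i(t+l)\bigr)^k\,\widehat U(t+l).
\]
By \eqref{eq:deep}, $\Phi_k$ is bounded and $\int_0^1\log|\Phi_k|=-\infty$. By Fourier inversion,
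\[
\int_0^1\Phi_k(t)e^{2\pi int}dt=U^{(k)}(n),\qquad n\in\Z .
\]
Suppose that all derivatives of $U$ of order less than $k$ vanish on $\Z$, which is an empty assumption for $k=0$. Taylor's formula gives, uniformly in $n\in\N$,
\[
0=U(n+\varepsilon_n)=\frac{\varepsilon_n^k}{k!}U^{(k)}(n)+O(|\varepsilon_n|^{k+1}).
\]
As $\varepsilon_n\ne0$, we get $U^{(k)}(n)=O(|\varepsilon_n|)=O(r^n)$. Lemma \ref{lem:log} yields $\Phi_k=0$, so $U^{(k)}$ vanishes on $\Z$. By induction and analyticity, $U=0$. Thus $I_0-I_1=I_0+I_1=0$.
\end{proof}

The second family has Gaussian weights. For fixed $\kappa>0$ and $y\in\R$, let
\[
S_yF(x)=\sum_{l\in\Z}e^{-\kappa(l-y)^2}F(x+l\beta).
\]
These operators also preserve $\E$. As a function of $y$, the intensity $|S_yF(x)|^2$ belongs to a Gaussian shift-invariant space with step $\frac12$. This observation is used by Gr\"ochenig in \cite{Gr}, and $\frac13\Z$ is a uniqueness set for that space \cite{GRS}. We need the stronger fact that the samples of a nonzero element cannot even decay very fast.

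\begin{lemma}\label{lem:theta}
Let $u(y)=\sum_{m\in\Z}d_me^{-2\kappa(y-m/2)^2}$, where $(d_m)$ is bounded. If $u(l/3)=O(e^{-Al^2})$ as $l\to+\infty$ for every $A>0$, then $u=0$.
\end{lemma}
\begin{proof}
Since $u$ is bounded, the series
\[
\Psi(z)=\sum_{l\in\Z}(-1)^l\,u(l/3)\,e^{-\kappa l^2/9+\kappa l/3}z^l
\]
is holomorphic on $\CC\setminus\{0\}$. Let $\omega=2\kappa/3$ and $M\in\N$. Inserting the series for $u$ gives the absolutely convergent double sum
\[
\Psi(e^{\omega M})=\sum_{m\in\Z}d_me^{-\kappa m^2/2}\sum_{l\in\Z}(-1)^le^{-\kappa l(l-N_m)/3},\qquad N_m=2(m+M)+1 .
\]
Because $N_m$ is odd, the substitution $l\mapsto N_m-l$ changes the sign of the inner sum. Hence $\Psi(e^{\omega M})=0$.

Let $|z|=e^s\ge1$. The terms of $\Psi$ with $l<0$ have a bounded sum. For every $A>0$, the remaining terms contribute at most
\[
C_A\sum_{l\ge0}e^{-Al^2+ls}\le C_A'e^{s^2/(4A)}.
\]
Taking $A$ large, we obtain $\Psi\equiv0$ from Lemma \ref{lem:geometric}. Thus $u(l/3)=0$ for all $l\in\Z$.

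Finally, $u(y)=e^{-2\kappa y^2}\Theta(e^{2\kappa y})$, where $\Theta(z)=\sum_md_me^{-\kappa m^2/2}z^m$. The function $\Theta$ is holomorphic on $\CC\setminus\{0\}$, vanishes at all points $e^{\omega l}$, and satisfies $|\Theta(z)|\le Ce^{s^2/(2\kappa)}$ for $|z|=e^s$. Since $1/(2\kappa)<3/(4\kappa)=1/(2\omega)$, Lemma \ref{lem:geometric} gives $\Theta\equiv0$.
\end{proof}

\begin{theorem}\label{thm:three-combs}
Assume \eqref{G}, and let $F,G\in\E$. If $|S_{j/3}F|=|S_{j/3}G|$ on $\Lambda$ for $j=-1,0,1$, then $|S_yF|=|S_yG|$ on $\R$ for every $y\in\R$.
\end{theorem}
\begin{proof}
Let $\beta=1$ and $U(x,y)=|S_yF(x)|^2-|S_yG(x)|^2$. The identity
\[
(l-y)^2+(l'-y)^2=2\Bigl(y-\frac{l+l'}2\Bigr)^2+\frac{(l-l')^2}2
\]
shows that $U(x,y)=\sum_md_m(x)e^{-2\kappa(y-m/2)^2}$, where
\[
d_m(x)=\sum_{l+l'=m}e^{-\kappa(l-l')^2/2}\Bigl(F(x+l)\overline{F(x+l')}-G(x+l)\overline{G(x+l')}\Bigr).
\]
For each $k$, the derivatives $d_m^{(k)}(x)$ are bounded uniformly in $m$ and $x$. So $\partial_x^kU$ is bounded on $\R^2$, and $u_k(y)=\partial_x^kU(0,y)$ has the form required in Lemma \ref{lem:theta}.

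A change of summation index gives $U(x+n,y)=U(x,y+n)$ for $n\in\Z$. The hypothesis therefore reads
\[
U(\varepsilon_n,n+j/3)=0,\qquad n\in\N,\quad j=-1,0,1 .
\]
Suppose that $u_0,\dots,u_{k-1}$ vanish identically. Taylor's formula in $x$ and $\varepsilon_n\neq0$ give $u_k(n+j/3)=O(|\varepsilon_n|)$. By \eqref{G} and Lemma \ref{lem:theta}, $u_k=0$. Thus every $u_k$ vanishes. As $U(\cdot,y)$ is real analytic, $U=0$.
\end{proof}

\section{Companion Wavelet Measurements}

We begin by observing that the companion \eqref{eq:companion} is a multiple of an imaginary translate of the Morlet wavelet.

\begin{lemma}\label{lem:companion}
For $a>0$ and $w\in\R$,
\[
\widehat{h_{a,w}}(\xi)=\sqrt{2a}\,\pi^{1/4}e^{-t_0^2/2}e^{-\pi(s_a\xi-w)^2}\bigl(e^{2\pi at_0\xi}-1\bigr).
\]
In particular, $\widehat{h_{a,w}}$ is real, vanishes only at $0$, and satisfies
\begin{equation}\label{eq:shift}
\widehat{h_{a,w}}(\xi)=e^{-\pi w^2}e^{2\pi s_aw\xi}\,\widehat{h_{a,0}}(\xi).
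\end{equation}
\end{lemma}
\begin{proof}
The Gaussian $\pi^{-1/4}a^{-1/2}e^{-x^2/(2a^2)}$ has Fourier transform $\sqrt{2a}\,\pi^{1/4}e^{-\pi s_a^2\xi^2}$. The two terms of \eqref{eq:companion} modulate it by $(w+t_0/\sqrt{2\pi})/s_a$ and $w/s_a$. It remains to note that
\[
e^{\sqrt{2\pi}\,t_0w}e^{-\pi(s_a\xi-w-t_0/\sqrt{2\pi})^2}=e^{-t_0^2/2}e^{-\pi(s_a\xi-w)^2}e^{2\pi at_0\xi}.\qedhere
\]
\end{proof}

Fix $w\ne0$, and put $\tau=s_aw$ and $\gamma(\xi)=\exp(-e^{4\pi\tau\xi})$. With $p_j$ as in \eqref{eq:p}, define four companions by
\begin{equation}\label{eq:four}
\widehat{\varphi_{j,k}}(\xi)=p_j(\beta\xi)\,\gamma(\xi)\,\widehat{h_{a,kw}}(\xi),\qquad j,k\in\{0,1\}.
\end{equation}
With $\kappa>0$ and $(w_0,w_1,w_2)=(0,w,\sqrt2\,w)$, define nine companions by
\begin{equation}\label{eq:nine}
\eta_{j,k}=\sum_{l\in\Z}e^{-\kappa(l^2-2jl/3)}\,T_{l\beta}h_{a,w_k},\qquad j\in\{-1,0,1\},\ k\in\{0,1,2\}.
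\end{equation}
Finally, define two real companions by
\begin{equation}\label{eq:two}
\rho_j=P_j(\operatorname{Re}h_{a,0}),\qquad j\in\{0,1\}.
\end{equation}
All these functions depend on $\beta$, but not on the sequence $(\varepsilon_n)$.

\begin{lemma}[Admissibility and localization]\label{lem:admissible}
The functions \eqref{eq:four}--\eqref{eq:two} are admissible wavelets in $\mathcal S(\R)$, and their Fourier transforms are nonzero almost everywhere. Moreover, there are $C,c>0$ such that
\[
|\eta_{j,k}(x)|+|\widehat{\eta_{j,k}}(x)|\le Ce^{-cx^2},\qquad x\in\R,
\]
and $\eta_{j,k}\to h_{a,0}$ in $\mathcal S(\R)$ as $\kappa\to\infty$ and $w\to0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:companion}, the Fourier transform of $\operatorname{Re}h_{a,0}$ is a positive multiple of $e^{-\pi s_a^2\xi^2}(\cosh(2\pi at_0\xi)-1)$. So each Fourier transform in question is a Schwartz function that vanishes exactly at $0$, multiplied by a smooth function whose derivatives of all orders are bounded. The multiplier is nonzero almost everywhere; for $\eta_{j,k}$ it is a nonzero real analytic periodic function. A Schwartz function that vanishes at $0$ is $O(|\xi|)$ there, and this gives admissibility.

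The coefficient in \eqref{eq:nine} equals $1$ for $l=0$ and is at most $e^{-\kappa l^2/3}$ for all $l$. The Gaussian bounds now follow from \eqref{eq:companion} and Lemma \ref{lem:companion}. Each Schwartz seminorm of $T_{l\beta}h_{a,w_k}$ grows at most polynomially in $l$, uniformly for $|w|\le1$. Hence the sum over $l\ne0$ tends to $0$ as $\kappa\to\infty$, while $h_{a,w_k}\to h_{a,0}$ as $w\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\beta>0$, and let $\Lambda$ be a set \eqref{eq:Lambda} satisfying \eqref{E}. For $f,g\in L^2(\R)$, these statements are equivalent:\\
(i) $f\sim g$;\\
(ii) $|\W_{\varphi_{j,k}}f(\lambda)|=|\W_{\varphi_{j,k}}g(\lambda)|$ for all $\lambda\in\Lambda$ and $j,k\in\{0,1\}$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from linearity.

(ii)$\Rightarrow$(i). Define $F$ and $G$ by
\[
\widehat F=\gamma\,\widehat{h_{a,0}}\,\widehat f,\qquad \widehat G=\gamma\,\widehat{h_{a,0}}\,\widehat g .
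\]
The Gaussian decay of $\widehat{h_{a,0}}$ gives $F,G\in\E$. By \eqref{eq:shift} and \eqref{eq:four},
\[
\W_{\varphi_{j,k}}f=e^{-\pi k^2w^2}P_j\bigl[F(\cdot-ik\tau)\bigr]=e^{-\pi k^2w^2}(P_jF)(\cdot-ik\tau),
\]
and likewise for $g$. Apply Theorem \ref{thm:two-combs} to $F(\cdot-ik\tau)$ and $G(\cdot-ik\tau)$, first for $k=0$ and then for $k=1$. We obtain
\[
|P_0F|=|P_0G|\quad\text{on }\R\text{ and on }\R-i\tau .
\]
The function $\gamma^{-1}\widehat{P_0F}=p_0(\beta\,\cdot)\,\widehat{h_{a,0}}\,\widehat f$ is integrable by the Cauchy--Schwarz inequality, and so is $\gamma^{-1}\widehat{P_0G}$. Lemma \ref{lem:lines}(a) gives $P_0F=cP_0G$ with $|c|=1$. This means that $\widehat{\varphi_{0,0}}\,(\widehat f-c\,\widehat g)=0$. Since $\widehat{\varphi_{0,0}}\ne0$ almost everywhere, $f=cg$.
\end{proof}

The Fourier transforms in \eqref{eq:four} have zeros of infinite order, so these four wavelets do not decay exponentially. The next theorem shows that slow decay is not the reason for uniqueness. By Lemma \ref{lem:admissible}, its wavelets have Gaussian decay and can be placed in any neighborhood of the Morlet wavelet.

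\begin{theorem}\label{thm:nine}
Let $\beta>0$, and let $\Lambda$ be a set \eqref{eq:Lambda} satisfying \eqref{G}. For $f,g\in L^2(\R)$, these statements are equivalent:\\
(i) $f\sim g$;\\
(ii) $|\W_{\eta_{j,k}}f(\lambda)|=|\W_{\eta_{j,k}}g(\lambda)|$ for all $\lambda\in\Lambda$, $j\in\{-1,0,1\}$ and $k\in\{0,1,2\}$.
\end{theorem}
\begin{proof}
Only (ii)$\Rightarrow$(i) needs proof. Let $F=\W_{h_{a,0}}f$ and $G=\W_{h_{a,0}}g$, which belong to $\E$. By \eqref{eq:shift} and \eqref{eq:nine},
\[
\W_{\eta_{j,k}}f=e^{\kappa j^2/9-\pi w_k^2}\,S_{j/3}\bigl[F(\cdot-is_aw_k)\bigr],
\]
and likewise for $g$. Theorem \ref{thm:three-combs}, applied for each $k$, shows that $|S_0F|=|S_0G|$ on the lines $\R$, $\R-i\tau$ and $\R-i\sqrt2\,\tau$. Lemma \ref{lem:lines}(b) gives $S_0F\sim S_0G$, that is, $\W_{\eta_{0,0}}f\sim\W_{\eta_{0,0}}g$. Since $\widehat{\eta_{0,0}}\ne0$ almost everywhere, $f\sim g$.
\end{proof}

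For real signals a single line is enough, so two wavelets suffice.

\begin{theorem}\label{thm:real}
Let $\beta>0$, and let $\Lambda$ be a set \eqref{eq:Lambda} satisfying \eqref{E}. For real-valued $f,g\in L^2(\R)$, these statements are equivalent:\\
(i) $f=\pm g$;\\
(ii) $|\W_{\rho_j}f(\lambda)|=|\W_{\rho_j}g(\lambda)|$ for all $\lambda\in\Lambda$ and $j\in\{0,1\}$.
\end{theorem}
\begin{proof}
Assume (ii). The function $F=\W_{\operatorname{Re}h_{a,0}}f$ belongs to $\E$, and $\W_{\rho_j}f=P_jF$. The same holds for $g$. By Theorem \ref{thm:two-combs}, the real-valued analytic functions $\W_{\rho_0}f$ and $\W_{\rho_0}g$ have equal squares on $\R$. Hence they agree up to a global sign, and $\widehat{\rho_0}\ne0$ almost everywhere gives (i). The converse is clear.
\end{proof}

\begin{remark}
Bandlimited functions satisfy Lemma \ref{lem:lines}(a) automatically. So for bandlimited signals, even of unknown bandwidth, the factor $\gamma$ may be dropped from \eqref{eq:four}. The four wavelets are then series of translates of the two wavelets of \cite{LNWZ}. For the same reason, the six wavelets $\eta_{j,0},\eta_{j,1}$ suffice for such signals in Theorem \ref{thm:nine}. In all three theorems, any finite number of sampling points may be discarded, since the proofs use only large $n$.
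\end{remark}

\begin{remark}
Table \ref{tab:rates} compares the sampling rates. After a Fourier transform, Theorem \ref{thm:main} also says that four coded diffraction patterns, observed on an arbitrarily sparse set, determine every function in $L^2(\R)$. The three patterns in \cite{JR} are observed on all of $\R$.
\end{remark}

\begin{table}[htbp]
\centering\small
\begin{tabular}{llcc}
\hline
Result & Signals & Filters or scales & Total rate\\
\hline
\cite{Th} & real, $PW_B^2$ & $1$ & $4B$\\
\cite[Theorem 16]{ABW1} & real, $PW_B^2$ & $\infty$ & $\infty$\\
\cite{ABW2} & real, $L^2(\R)$ & $\infty$ & $\infty$\\
\cite{W1,LNWZ} & complex, $PW_B^2$ & $2$ & $8B$\\
\cite{GLR,SZ} & complex, $L^2(\R)$ & $\infty$ & $\infty$\\
\hline
Theorem \ref{thm:real} & real, $L^2(\R)$ & $2$ & $2/\beta$\\
Theorem \ref{thm:main} & complex, $L^2(\R)$ & $4$ & $4/\beta$\\
Theorem \ref{thm:nine} & complex, $L^2(\R)$ & $9$ & $9/\beta$\\
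\hline
\end{tabular}
\caption{Magnitudes per unit length. Each scale or frequency bin counts as one filter, and $\beta>0$ is arbitrary.}\label{tab:rates}
\end{table}

\section{Lower Bounds}

We use the necessity of the complement property \cite{BCE}.

\begin{lemma}\label{lem:complement}
Let $\Gamma=\Gamma_0\cup\Gamma_1$, and let $X$ be a real or complex linear space of signals. Suppose that there are nonzero $f_0,f_1\in X$ such that $\W_\varphi f_\nu=0$ on $\Gamma_\nu$ for $\nu=0,1$ and every $\varphi$ in a given family. Then this family does not do phase retrieval on $X$ from $\Gamma$.
\end{lemma}
\begin{proof}
The signals $f_0+f_1$ and $f_0-f_1$ have the same magnitudes on $\Gamma$. If they agree up to a global phase, then $f_0$ and $f_1$ are proportional. In that case $f_0$ has the same magnitudes on $\Gamma$ as the zero signal.
\end{proof}

A standard dimension count shows that the perturbation in \eqref{eq:Lambda} cannot be omitted.

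\begin{proposition}\label{prop:lattice}
If $m$ wavelets do phase retrieval on $PW_B^2$ from $\beta\Z$, then $m/\beta\ge4B$.
\end{proposition}
\begin{proof}
Let the wavelets be $\varphi_1,\dots,\varphi_m$, and suppose that $m/\beta<4B$. There is an interval $E$ whose translates $E+l/(2\beta)$, $0\le l\le m$, are disjoint and contained in $[-B,B]$. For $\xi\in E$, the $m$ equations
\[
\sum_{l=0}^m\widehat{f_0}\Bigl(\xi+\frac l{2\beta}\Bigr)\overline{\widehat{\varphi_j}\Bigl(\xi+\frac l{2\beta}\Bigr)}=0,\qquad 1\le j\le m,
\]
have a unit solution in $\CC^{m+1}$, which can be chosen measurably in $\xi$. Put $\widehat{f_0}=0$ elsewhere. Then $f_0\ne0$ and $\W_{\varphi_j}f_0=0$ on $2\beta\Z$ for every $j$. Now apply Lemma \ref{lem:complement} with $f_1=T_\beta f_0$.
\end{proof}

Next, no choice of a single companion allows sparse sampling of the form \eqref{eq:Lambda}, even if the Morlet wavelet is replaced as well.

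\begin{theorem}\label{thm:two-fail}
Let $\Gamma=\{\beta(n+\varepsilon_n):n\in\Z\}$, where $\varepsilon_n\to0$ as $|n|\to\infty$, and let $\beta B\ge1$. Then no two wavelets $\varphi_1,\varphi_2$ do phase retrieval on $PW_B^2$ from $\Gamma$.
\end{theorem}
\begin{proof}
We may assume that $\beta=B=1$. Write $\W f=(\W_{\varphi_1}f,\W_{\varphi_2}f)$. The function $v=(\overline{\widehat{\varphi_1}},\overline{\widehat{\varphi_2}}):\R\to\CC^2$ is bounded and continuous, so
\[
Z=\{\xi\in[0,1]:\det(v(\xi-1),v(\xi))=0\}
\]
is compact.

Suppose first that $|Z|>0$. If $v$ vanishes on a subset of $[-1,1]$ of positive measure, then some nonzero signal has $\W f=0$. Otherwise there is a set $E\subset Z$ of positive measure on which $v(\xi)=c(\xi)v(\xi-1)$, with $c$ bounded and measurable. Define $\widehat f=1_E$ and $\widehat g(\xi-1)=c(\xi)1_E(\xi)$. Then $\W f(b)=e^{2\pi ib}\W g(b)$ for all $b$. The spectra of $f$ and $g$ are essentially disjoint, so $f\not\sim g$.

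Now suppose that $|Z|=0$. Choose a finite union $K\subset(0,1)\setminus Z$ of closed intervals with $|K|>\frac34$. Let $X$ be the space of signals with spectrum in $K\cup(K-1)$. The determinant is bounded away from $0$ on $K$. Hence
\[
u(\xi)=v(\xi)\widehat f(\xi)+v(\xi-1)\widehat f(\xi-1)
\]
defines an isomorphism $f\mapsto u$ of $X$ onto $L^2(K,\CC^2)$, and $\W f(n)=\int_Ku(\xi)e^{2\pi in\xi}d\xi$ for $n\in\Z$.

Take $L\in\N$ so large that every set $K_\xi=K\cap(\xi+(2L)^{-1}\Z)$ has more than $L$ points. Split $\Z$ into
\[
N_\nu=\{2Lm+\nu L+r:m\in\Z,\ 0\le r<L\},\qquad \nu=0,1 .
\]
Then
\[
\W f(2Lm+\nu L+r)=\int_0^{1/(2L)}e^{4\pi iLm\xi}\sum_{\zeta\in K_\xi}e^{2\pi i(\nu L+r)\zeta}u(\zeta)\,d\xi .
\]
Up to unimodular row and column factors, the matrix $(e^{2\pi i(\nu L+r)\zeta})_{r,\zeta}$ is a Vandermonde matrix with $L$ rows and more than $L$ distinct nodes. The nodes are $2L$-th roots of unity, so only finitely many such matrices occur. They have uniformly bounded right inverses and nontrivial kernels. By Parseval's identity, the bounded operator
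\[
R_\nu:X\to\ell^2(N_\nu,\CC^2),\qquad R_\nu f=(\W f(n))_{n\in N_\nu},
\]
is therefore onto and has infinite-dimensional kernel.

Let $\widetilde R_\nu f=(\W f(n+\varepsilon_n))_{n\in N_\nu}$. When $|\varepsilon_n|\le\frac12$,
\[
|\W f(n+\varepsilon_n)-\W f(n)|^2\le|\varepsilon_n|\int_{n-1/2}^{n+1/2}|(\W f)'(b)|^2\,db .
\]
Since $\|(\W f)'\|_2\le C\|f\|_2$ and $\varepsilon_n\to0$, the operator $\widetilde R_\nu-R_\nu$ is a norm limit of finite-rank operators. Compact perturbations preserve the index of a semi-Fredholm operator \cite[Theorem IV.5.26]{Ka}, and the index of $R_\nu$ is $+\infty$. So $\widetilde R_0$ and $\widetilde R_1$ have nontrivial kernels, and Lemma \ref{lem:complement} applies.
\end{proof}

Finally, the number of wavelets in Theorem \ref{thm:real} is optimal among all uniformly discrete sets. The proof uses Proposition \ref{prop:MSS} to produce Riesz sequences of exponentials, a technique found for example in \cite{BL}.

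\begin{theorem}\label{thm:one-fails}
Let $\Gamma\subset\R$ be $d$-separated, and let $Bd\ge5$. Then no real-valued wavelet $\varphi$ does phase retrieval from $\Gamma$ on the real-valued signals in $PW_B^2$.
\end{theorem}
\begin{proof}
The zero set of $\widehat\varphi$ is symmetric. If it has positive measure in $[-B,B]$, then some nonzero real signal has $\W_\varphi f=0$. Otherwise there is a set $E\subset[-B,B]$ with $0<|E|\le B/50$ such that $|\widehat\varphi|$ is bounded away from $0$ on $S=[-B,B]\setminus E$.

Let $e_\lambda(\xi)=(2B)^{-1/2}e^{-2\pi i\lambda\xi}$. By Proposition \ref{prop:MV},
\[
0.9\sum_\lambda|c_\lambda|^2\le\Bigl\|\sum_\lambda c_\lambda e_\lambda\Bigr\|_{L^2[-B,B]}^2\le1.1\sum_\lambda|c_\lambda|^2 .
\]
The vectors $1_Ee_\lambda$ have Bessel bound $1.1$ and squared norms at most $0.01$. Proposition \ref{prop:MSS} gives a partition $\Gamma=\Gamma_0\cup\Gamma_1$ on whose parts their Bessel bound is at most $(\sqrt{0.55}+0.1)^2<0.8$. Subtracting, we see that $(1_Se_\lambda)_{\lambda\in\Gamma_\nu}$ has lower Riesz bound $0.1$. Hence $u\mapsto(\langle u,e_\lambda\rangle)_{\lambda\in\Gamma_\nu}$ maps $L^2(S)$ onto $\ell^2(\Gamma_\nu)$.

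Choose $u_\nu\in L^2(S)$ such that $u_\nu+1_E\overline{\widehat\varphi}$ is orthogonal to every $e_\lambda$ with $\lambda\in\Gamma_\nu$. Define $g_\nu\in PW_B^2$ by $\widehat{g_\nu}=1$ on $E$ and $\widehat{g_\nu}=u_\nu/\overline{\widehat\varphi}$ on $S$. Then $g_\nu\ne0$ and $\W_\varphi g_\nu=0$ on $\Gamma_\nu$. Because $\varphi$ is real, the transforms of $\operatorname{Re}g_\nu$ and $\operatorname{Im}g_\nu$ also vanish on $\Gamma_\nu$. One of these two signals is nonzero, so Lemma \ref{lem:complement} applies.
\end{proof}

\begin{remark}
The combs cannot be omitted either. Let $\Gamma$ be uniformly discrete, and let $\omega_1,\dots,\omega_m\in\R$. By Proposition \ref{prop:MV}, applied to $\Gamma$ with one point added, some nonzero bandlimited $H\in L^2(\R)$ vanishes on $\Gamma$. For large $N$, the function $F(z)=e^{2\pi iNz}\prod_kH(z+is_a\omega_k)$ has compact spectrum in $(0,\infty)$. Thus $F=\W_{h_{a,0}}f$ for a nonzero $f\in L^2(\R)$, and \eqref{eq:shift} shows that $\W_{h_{a,\omega_k}}f=0$ on $\Gamma$ for every $k$. Nor can the Gaussian decay in Theorem \ref{thm:nine} be replaced by compact support, since then only finitely many of the translates would meet $[0,1]$.
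\end{remark}

\section{Conclusion}

The bandwidth places no lower limit on the sampling rate in wavelet phase retrieval once the companions may be chosen and the lattice may be perturbed. Four companions of the Morlet wavelet determine all square-integrable signals from arbitrarily sparse samples at one scale. Two real companions do the same for real signals, and this number is optimal.

These are uniqueness results, and we make no claim of stability: the proofs divide by powers of the small numbers $\varepsilon_n$. Two questions are left open. For complex signals on the sets \eqref{eq:Lambda} satisfying \eqref{E}, the least number of wavelets is three or four, and we do not know which. On unperturbed lattices, the least total rate for $PW_B^2$ lies between $4B$ and $8B$, by Proposition \ref{prop:lattice} and \cite{LNWZ}, and we do not know its value.

\end{document}
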